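\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\renewcommand{\P}{\mathcal P}
\renewcommand{\d}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Hidden Convexity and Gradient Flows of the Discrepancy\\
with Distance Kernel on Elliptical Families\\ of High Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hidden Convexity of the Discrepancy with Distance Kernel}
\institute{}
\maketitle

\begin{abstract}
On the line, the maximum mean discrepancy with kernel $-|x-y|$ is a convex function of the quantile function, hence of location and scale. In higher dimensions it is not convex along Wasserstein geodesics, even between Gaussians. We show that convexity returns in high dimensions after an explicit change of variables. For every elliptical family and every target with finite second moments, the discrepancy is jointly convex in the mean and a rescaled covariance matrix, on the cone of covariances with effective rank at least $160$. For Gaussians in the plane, no smooth coordinates with this property exist. We then consider targets whose variance in every direction is at most $10^{-6}r^2$, where no open ball of radius $r$ carries more than half of the mass. For such targets, the discrepancy has exactly one local minimizer among all Gaussians, and the Wasserstein gradient flow restricted to Gaussians converges to it from every nondegenerate starting point. The constants do not depend on the dimension and are not optimized.

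\keywords{Maximum mean discrepancy \and Energy distance \and Hidden convexity \and Wasserstein gradient flows.}
\end{abstract}

\section{Introduction}

Fitting a parametric family of measures by minimizing a maximum mean discrepancy (MMD) is a standard alternative to maximum likelihood. For the negative distance kernel, the MMD is the energy distance \cite{SR13}, and the procedure amounts to optimizing the energy score \cite{GR07}. Global minimizers of MMDs have good statistical and robustness properties \cite{BBDG19,CA22}. Finding them is in general a non-convex problem.

The real line is an exception. Hertrich, Beinert, Gr\"af and Steidl \cite{HBGS23} observed that, in terms of quantile functions, the interaction energy of the distance kernel is linear and its potential energy is convex. They also restricted the Wasserstein gradient flow to a location--scale family. There the energy landscape is convex for every target, in contrast to that of a smooth kernel. The one-dimensional theory was developed further in \cite{DSBHS24}.

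For $d\ge2$, the functional is not $\lambda$-convex along geodesics for any $\lambda$ \cite{HGBS24}. Unrestricted flows for Coulomb and Riesz kernels have since been studied in \cite{BV23,CCCF26,RSW26}. These works rely on the freedom to move mass by arbitrary velocity fields, which a parametric family does not offer. The gradient flow analysis of minimum MMD estimation in \cite{KSCBC26} uses an assumption that ties parametric stationarity to stationarity in the whole Wasserstein space. For other losses, flows on Gaussians are understood for the Kullback--Leibler divergence with log-concave targets \cite{LCBBR22} and for the Sinkhorn divergence with Gaussian targets \cite{HL26}. A classical uniqueness result for location and scatter with general data is \cite{KT91}, which covers the Student likelihood. We do not know of a corresponding result for the energy distance with $d\ge2$.

In this paper, we show that the mechanism of \cite{HBGS23} has a high-dimensional counterpart. We describe an elliptical measure by its mean $m$ and, instead of its covariance $\Sigma$, by
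\[
N=\E|\Sigma^{1/2}\theta|\,\frac{\Sigma}{\tr\Sigma},\qquad \theta\sim\mathcal N(0,I).
\]
The interaction energy is linear in $N$. Our main result, Theorem~\ref{thm:convex}, states that the potential energy is convex in $(m,N)$ on the cone where the effective rank $\tr\Sigma/\|\Sigma\|$ is at least $160$. The target is an arbitrary measure in $\P_2(\R^d)$; it may be empirical, multimodal, and far from the family. The cone contains all covariances with condition number at most $d/160$.

For Gaussians, Theorem~\ref{thm:flow} replaces the constraint on $\Sigma$ by a condition on the target alone: its variance in every direction must be very small compared with its overall spread. Then there are no spurious local minimizers, and the restricted Wasserstein gradient flow converges to the best Gaussian fit from every nondegenerate start. Theorem~\ref{thm:plane} shows that Theorem~\ref{thm:convex} needs some restriction, since in the plane no smooth change of variables produces convexity for all targets.

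\paragraph{Outline of the paper.}
Section~\ref{sec:setting} introduces the families and the new coordinates. Section~\ref{sec:rep} expresses the discrepancy by a one-dimensional integral. Convexity is proved in Section~\ref{sec:convex} and applied to flows in Section~\ref{sec:flow}. Section~\ref{sec:ex} contains examples and the planar obstruction. We conclude in Section~\ref{sec:conc}.

\section{Discrepancies on Elliptical Families}\label{sec:setting}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\P_2(\R^d)$ be the set of probability measures with finite second moments. For $\nu\in\P_2(\R^d)$, the \emph{MMD functional} of the negative distance kernel is
\[
\F_\nu(\mu)\coloneqq-\frac12\iint|x-y|\,\d(\mu-\nu)(x)\,\d(\mu-\nu)(y).
\]
Its square root is a metric \cite{SR13}.

Let $Z$ be a random vector with orthogonally invariant law and covariance $I$. The \emph{elliptical family} generated by $Z$ consists of the laws $\mu_{m,\Sigma}$ of $m+\Sigma^{1/2}Z$, where $m\in\R^d$ and $\Sigma\succeq0$. For $d=1$ and uniform $Z$, this is the set $\mathcal S_2$ of \cite{HBGS23}. Let $\theta\sim\mathcal N(0,I)$ be independent of $Z$, and set
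\[
\sigma_\theta\coloneqq|\Sigma^{1/2}\theta|,\qquad g(\Sigma)\coloneqq\E\,\sigma_\theta .
\]
We have $|x|=\sqrt{\pi/2}\,\E|\theta\cdot x|$. Given $\theta$, the variable $\theta\cdot\Sigma^{1/2}Z$ has the law of $\sigma_\theta Z_1$. Hence
\begin{equation}\label{eq:F}
F(m,\Sigma)\coloneqq\F_\nu(\mu_{m,\Sigma})
=\int\E|m-y+\Sigma^{1/2}Z|\,\d\nu(y)-c\,g(\Sigma)+\mathrm{const},
\end{equation}
where $c=\sqrt{\pi/8}\,\E|Z_1-Z_1'|$ with an independent copy $Z'$. For Gaussians, $c=1/\sqrt2$.

The function $F$ is continuous and has compact sublevel sets. Indeed, for $\nu=\delta_0$ it is positively $1$-homogeneous in $(m,\Sigma^{1/2})$ and vanishes only at the origin. The general case follows from the triangle inequality.

Our coordinates are given by the mutually inverse homeomorphisms
\begin{equation}\label{eq:chart}
N(\Sigma)\coloneqq\frac{g(\Sigma)}{\tr\Sigma}\,\Sigma,\qquad
\Sigma(N)\coloneqq\Big(\frac{\tr N}{g(N)}\Big)^2N
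\end{equation}
of the positive semidefinite cone, with $0\mapsto0$. They satisfy $g(\Sigma(N))=\tr N$ and $\Sigma(tN)=t^2\Sigma(N)$ for $t\ge0$. Both preserve rays, and therefore the closed convex cone
\[
\C\coloneqq\{\Sigma\succeq0:\ 160\,\|\Sigma\|\le\tr\Sigma\}.
\]

On nondegenerate Gaussians, the Wasserstein distance is a Riemannian distance. The \emph{restricted Wasserstein gradient flow} of $\F_\nu$ is the solution of
\begin{equation}\label{eq:flow}
\dot m=-\nabla_mF,\qquad\dot\Sigma=-(G\Sigma+\Sigma G),\qquad G\coloneqq2\nabla_\Sigma F,
\end{equation}
see \cite{LCBBR22}. Equivalently, $\Sigma=AA^{\mathrm T}$, where $(m,A)\in\R^d\times\R^{d\times d}$ follows the Euclidean gradient flow of $\tilde F(m,A)\coloneqq F(m,AA^{\mathrm T})$. Note that $\nabla_A\tilde F=GA$.

\section{An Integral Representation}\label{sec:rep}

For $\Sigma\succeq0$, $y\in\R^d$ and $s\ge0$, we use the notation
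\begin{gather*}
B\coloneqq(I+s\Sigma)^{-1},\qquad P\coloneqq I-B,\qquad n\coloneqq\tr P,\qquad D\coloneqq\sqrt{\det B},\\
u\coloneqq By,\qquad q\coloneqq s\,y\cdot By .
\end{gather*}
If $v_1\ge\dots\ge v_d$ are the eigenvalues of $\Sigma$, then those of $P$ are $p_i=v_is/(1+v_is)$. We have $\partial_sq=|u|^2$, and $|u|$ is nonincreasing in $s$. Thus $q$ is nondecreasing and concave in $s$.

The classical formula $\sqrt{2\pi}\,|x|=\int_0^\infty(1-e^{-s|x|^2/2})s^{-3/2}\,\d s$ gives
\begin{equation}\label{eq:gauss}
\E|y+\Sigma^{1/2}\theta|=\frac1{\sqrt{2\pi}}\int_0^\infty(1-De^{-q/2})\,s^{-3/2}\,\d s .
\end{equation}
The next lemma reduces all elliptical families to one integral of the form
\[
V_\psi(y,\Sigma)\coloneqq\int_0^\infty D\,\psi(q)\,s^{-3/2}\,\d s .
\]

\begin{lemma}\label{lem:rep}
Let $d\ge3$, let $R\coloneqq|(Z_1,Z_2,Z_3)|$, and let $U$ be uniform on $[-1,1]$ and independent of $\theta$ and $Z$. Then $\E|y+\Sigma^{1/2}Z|=\E\,\Phi(y,R^2\Sigma)$, where
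\begin{equation}\label{eq:Phi}
\Phi(y,\Sigma)\coloneqq\sqrt{\pi/2}\;\E|\theta\cdot y+\sigma_\theta U|
=\tfrac14\big(\sqrt{2\pi}\,g(\Sigma)+V_{\min(\cdot,1)}(y,\Sigma)\big).
\end{equation}
\end{lemma}

\begin{proof}
A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. Hence $Z_1$ has the law of $RU$, which proves the first claim.

The right-hand side of \eqref{eq:Phi} equals $\tilde\Phi\coloneqq\frac14\int_0^\infty(1-D(1-q)_+)s^{-3/2}\,\d s$, and it satisfies $\tilde\Phi(y,a^2\Sigma)=a\tilde\Phi(y/a,\Sigma)$ for $a>0$. Take $Z$ Gaussian, so that $R$ has the density $\sqrt{2/\pi}\,a^2e^{-a^2/2}$. Then $\E(R-q/R)_+=2\sqrt{2/\pi}\,e^{-q/2}$. By \eqref{eq:gauss} and the first claim, $\E\,\tilde\Phi(y,R^2\Sigma)=\E\,\Phi(y,R^2\Sigma)$. Replacing $\Sigma$ by $t^2\Sigma$, we get
\[
\int_0^\infty(\Phi-\tilde\Phi)(y,a^2\Sigma)\,a^2e^{-a^2/(2t^2)}\,\d a=0\qquad\text{for all }t>0 .
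\]
Both functions are continuous in $a$ and grow at most linearly. Injectivity of the Laplace transform gives $\Phi=\tilde\Phi$. \qed
\end{proof}

If $\rank\Sigma\ge2$, then $\d\kappa\coloneqq Ds^{-1/2}\,\d s$ is a finite measure on $(0,\infty)$. We denote its mass by $|\kappa|$. For functions of $s$, we write $\av\cdot$, $\Cov$ and $\Var$ for mean, covariance and variance under $\kappa/|\kappa|$. Since $\partial_s(s^{1/2}D)=-\frac12(n-1)Ds^{-1/2}$, integration by parts yields
\begin{equation}\label{eq:stein}
\av n=1,\qquad\Cov(n,f)=\av{(n-1)f}=2\av{sf'}
\end{equation}
whenever $f$ and $sf'$ are bounded.

If $\tr\Sigma=1$ and $\|\Sigma\|\le\lambda$, then
\begin{equation}\label{eq:basic}
\frac s{1+\lambda s}\le n\le s,\qquad n'\le1,\qquad D\le(1+\lambda s)^{-1/(2\lambda)} .
\end{equation}
The last bound follows from $\log(1+v_is)\ge\frac{v_i}\lambda\log(1+\lambda s)$. For $\Sigma\in\C\setminus\{0\}$, we thus have $D=O(s^{-80})$. This justifies \eqref{eq:stein} and differentiation under the integral for all functions of polynomial growth occurring in the next lemma and in Section~\ref{sec:convex}.

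We will often use Chebyshev's inequality: two nondecreasing functions have nonnegative covariance. Part ii) below is its classical analogue for concave functions.

\begin{lemma}\label{lem:mom}
Let $\tr\Sigma=1$, $\|\Sigma\|\le\lambda\coloneqq1/160$, and $M_j\coloneqq\av{s^j}$.

{\rm i)} We have $M_1\le1.02$, $M_2\le3.1M_1$, $M_3\le16.2M_1$, $M_4\le121M_1$ and $\Var(s)\ge2M_1$.

{\rm ii)} For concave $h,f\in L_2(\kappa)$, we have $\Cov(h,f)\Var(s)\ge\Cov(h,s)\Cov(s,f)$.
\end{lemma}

\begin{proof}
i) By \eqref{eq:basic} and \eqref{eq:stein},
\[
M_{j+1}\le\av{n(1+\lambda s)s^j}=(2j+1)M_j+(2j+3)\lambda M_{j+1}.
\]
So $M_{j+1}/M_j$ is at most $1.02$, $3.097$, $5.229$, $7.418$ for $j=0,1,2,3$. Since $s-n$ is nondecreasing, $\Var(s)\ge\Cov(n,s)=2M_1$.

ii) Let $\tilde h$ be $h$ minus its orthogonal projection onto the affine functions. The claim reads $\av{\tilde hf}\ge0$. If $\tilde h\ne0$, then it changes sign at least twice by orthogonality. Being concave, it is positive on some interval $(s_1,s_2)$ with $0<s_1<s_2<\infty$ and nonpositive elsewhere. Let $\ell$ be the affine function that agrees with $f$ at $s_1$ and $s_2$. Then $\tilde h\,(f-\ell)\ge0$, and the claim follows. \qed
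\end{proof}

\section{Hidden Convexity}\label{sec:convex}

The following estimate is the core of the paper. Dots denote derivatives in $t$. The curves in the statement will be the images of straight lines under \eqref{eq:chart}.

\begin{proposition}\label{prop:hess}
Let $\psi\in C^2([0,\infty))$ be concave and nondecreasing, with $\psi(0)=0$ and with $\psi,\psi',\psi''$ bounded. Let $y(t)=y+tb$, and let $\Sigma(t)$ be a $C^2$ curve in $\C$ along which $g$ is constant. Suppose that at $t=0$, for some $\rho\in\R$,
\[
\tr\Sigma=1,\qquad\dot\Sigma=S\neq0,\qquad\ddot\Sigma=Q\coloneqq2(\tr S)S+\rho\Sigma .
\]
Then, at $t=0$,
\[
\frac{\d^2}{\d t^2}V_\psi(y(t),\Sigma(t))\ge0.03\,\|S\|_F^2\int_0^\infty s\,\psi'(q)\,|u|^2\,\d\kappa .
\]
\end{proposition}

\begin{proof}
After rescaling time, $\|S\|_F=1$. We work in an eigenbasis of $\Sigma$ and put $\lambda=1/160$, so that $\|\Sigma\|_F^2\le\lambda$. Set
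\[
\tau\coloneqq\tr S,\qquad a(s)\coloneqq\tr BS,\qquad
k(s)\coloneqq\tfrac14sa^2+\tfrac12s\tr(BSBS)-\tau a-\tfrac12\rho\tr B\Sigma .
\]
Then $\dot D=-\frac12saD$ and $\ddot D=skD$. Since $g$ is constant, \eqref{eq:gauss} with $y=0$ gives
\begin{equation}\label{eq:zero}
\av a=\av k=0 .
\end{equation}
The function $f(s)\coloneqq\psi(q(s))$ is nondecreasing and concave, with $f'=\psi'(q)|u|^2$.

\emph{Step 1: the second derivative.}
With $z\coloneqq2b-sSu$, we have
\[
\dot q=s\,u\cdot z,\qquad
\ddot q=\tfrac s2(z-sSu)\cdot B(z-sSu)-s^2u\cdot Qu ,
\]
and therefore
\[
|\kappa|^{-1}\ddot V_\psi=\av{kf}+\av{\psi'(q)\,(\ddot q/s-sa\,u\cdot z)}+\av{s\,(u\cdot z)^2\psi''(q)} .
\]
In the last term we use $\psi''\le0$ and the Cauchy--Schwarz inequality. We then apply \eqref{eq:stein} to $|z|^2\psi'(q)$, noting that $\partial_sz=-SBu$. This gives
\[
\av{s\,(u\cdot z)^2\psi''(q)}\ge\av{s|z|^2\,\partial_s[\psi'(q)]}
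=\big\langle\psi'(q)\big(\tfrac12(n-1)|z|^2+2s\,z\cdot SBu\big)\big\rangle .
\]
Collecting terms, we obtain $|\kappa|^{-1}\ddot V_\psi\ge\av{kf}+\av{\psi'(q)H}$, where
\[
H\coloneqq\tfrac12z\cdot(nI-P)z+s\,z\cdot Tu+\tfrac12s^2u\cdot SBSu-s\,u\cdot Qu,
\qquad T\coloneqq2SB-BS-aI .
\]
The smallest eigenvalue of $nI-P$ is $\sum_{i\ge2}p_i\ge(1-\lambda)s/(1+\lambda s)$. We drop the third term of $H$, which is nonnegative, and minimize over $z$. The result is
\begin{equation}\label{eq:split}
|\kappa|^{-1}\ddot V_\psi\ge\av{kf}-\av{sf'L},\qquad
L\coloneqq\frac{(1+\lambda s)\|T\|^2}{2(1-\lambda)}+\|Q\| .
\end{equation}

\emph{Step 2: we show $\av{sf'L}\le0.79\av{sf'}$.}
Since $a=\tau-\tr PS$, equation \eqref{eq:zero} gives $\tau=\tr(\av PS)$ and $a=-\tr\Delta S$, where $\Delta\coloneqq P-\av P$. The matrix $\Delta$ is diagonal with $|\Delta_{ii}|\le v_i\bar s$, where $\bar s\coloneqq\max(s,M_1)$. Hence
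\begin{equation}\label{eq:a}
|\tau|\le\sqrt\lambda\,M_1,\qquad|a|\le\|\Delta\|_F\le\sqrt\lambda\,\bar s,\qquad|a'|=|\tr\Sigma B^2S|\le\sqrt\lambda .
\end{equation}
Again by \eqref{eq:zero},
\[
\rho\,\av{\tr B\Sigma}=\av{\tfrac12sa^2+s\tr(BSBS)}\in\big[0,\ \tfrac12\lambda(M_3+M_1^3)+M_1\big].
\]
As $\av{\tr B\Sigma}\ge1-\lambda M_1$, Lemma~\ref{lem:mom} yields $0\le\rho\le1.1$. Thus $\|Q\|\le2|\tau|+\rho\lambda\le0.17$.

For unit vectors $\xi,\eta$, we have $\xi\cdot T\eta=\sum_{i,j}S_{ij}E_{ij}$ with
\[
E_{ij}=(1+p_i-2p_j)\,\xi_i\eta_j+(\xi\cdot\eta)\,\Delta_{ij}.
\]
Here $|1+p_i-2p_j|\le1+\lambda s$. On the diagonal this factor equals $1-p_i\in[0,1]$. Expanding $\|E\|_F^2$, we find
\[
\|T\|^2\le(1+\lambda s)^2+2\lambda\bar s+\lambda\bar s^2 .
\]
With $\bar s\le s+1.02$ and $\bar s^2\le s^2+1.05$, it follows that
\[
L\le\bar L(s)\coloneqq\frac{1+\lambda(3.1+5.1s+1.04s^2+0.007s^3)}{2(1-\lambda)}+0.17 .
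\]
Lemma~\ref{lem:mom}\,i) gives
\[
\frac{\av{s\bar L}}{M_1}\le\frac{1+36.7\lambda}{2(1-\lambda)}+0.17\le0.79 .
\]
Now $f'$ is nonincreasing and $\bar L$ is increasing. Chebyshev's inequality for the measure $s\,\d\kappa$ proves the claim of this step.

\emph{Step 3: we show $\av{kf}\ge0.82\av{sf'}$.}
We bound the derivatives of the four terms of $k$ from below. By \eqref{eq:a},
\[
(\tfrac14sa^2)'=\tfrac14(a+sa')^2-\tfrac14s^2a'^2\ge-\tfrac14\lambda s^2,\qquad-\tau a'\ge-1.02\lambda .
\]
The term $-\frac12\rho\tr B\Sigma$ is nondecreasing because $\rho\ge0$. Finally, we have $\tr(BSBS)=\sum_{i,j}S_{ij}^2(1-p_i)(1-p_j)$ and
\[
\partial_s\big[s(1-p_i)(1-p_j)\big]=(1-p_i)(1-p_j)(1-p_i-p_j)\ge1-2(p_i+p_j)\ge1-4\lambda s .
\]
Hence $k-k_0$ is nondecreasing for the concave function
\[
k_0(s)\coloneqq(\tfrac12-1.02\lambda)s-\lambda s^2-\tfrac1{12}\lambda s^3 .
\]
Using $\Cov(s^j,s)\le M_{j+1}$ and Lemma~\ref{lem:mom}\,i), we get
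\[
\frac{\Cov(k_0,s)}{\Var(s)}\ge\frac12-\lambda\Big(1.02+\frac{16.2}2+\frac{121}{24}\Big)\ge0.41 .
\]
By \eqref{eq:zero}, Chebyshev's inequality, Lemma~\ref{lem:mom}\,ii) and \eqref{eq:stein},
\[
\av{kf}=\Cov(k,f)\ge\Cov(k_0,f)\ge0.41\Cov(s,f)\ge0.41\Cov(n,f)=0.82\av{sf'} .
\]
Inserting Steps 2 and 3 into \eqref{eq:split} completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:convex}
Let $d\ge160$. Consider any elliptical family as in Section~\ref{sec:setting} and any $\nu\in\P_2(\R^d)$. Then
\[
\mathrm F_\nu(m,N)\coloneqq\F_\nu(\mu_{m,\Sigma(N)})
\]
is convex on $\R^d\times\C$. If $\nu$ is not concentrated on a line, then $\mathrm F_\nu$ is strictly convex there and has a unique minimizer.
\end{theorem}

\begin{proof}
Put $\Psi(y,N)\coloneqq\Phi(y,\Sigma(N))$. This function is continuous and positively $1$-homogeneous. By \eqref{eq:F} and Lemma~\ref{lem:rep},
\begin{equation}\label{eq:assoc}
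\mathrm F_\nu(m,N)=\int\E\,\Psi(m-y,RN)\,\d\nu(y)-c\tr N+\mathrm{const}.
\end{equation}
We first study $\Psi$ along a nonconstant segment $(y(t),N(t))$ in $\R^d\times\C$ with $\tr N(t)\equiv1$. Let $b=\dot y$.

If $N$ is constant, then $b\ne0$. By the definition of $\Phi$, the second derivative of $\Psi$ is
\[
\sqrt{\pi/2}\;\E\big[(\theta\cdot b)^2\sigma_\theta^{-1}1_{\{|\theta\cdot y|<\sigma_\theta\}}\big]>0 .
\]

If $\dot N\ne0$, write $\Sigma(t)\coloneqq\Sigma(N(t))=\phi(t)N(t)$ with $\phi=\tr\Sigma$. Then $g(\Sigma(t))\equiv1$ and $S=\dot\phi N+\phi\dot N\neq0$. Moreover,
\[
\ddot\Sigma=\ddot\phi N+2\dot\phi\dot N=2\,\frac{\tr S}{\tr\Sigma}\,S+\rho\Sigma
\]
for some $\rho\in\R$. Since $V_\psi(ay,a^2\Sigma)=aV_\psi(y,\Sigma)$, Proposition~\ref{prop:hess} applies at every interior time after a rescaling.

Choose admissible functions $\psi_j\to\min(\cdot,1)$, converging uniformly, with $\psi_j(q)=q$ on $[0,\frac12]$. The part of the integral in Proposition~\ref{prop:hess} where $q\le\frac12$ bounds $\ddot V_{\psi_j}$ from below. This bound does not depend on $j$ and is positive when $y(t)\ne0$. By dominated convergence and \eqref{eq:Phi}, $\Psi$ is convex along the segment, and strictly so unless $y(t)\equiv0$.

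By homogeneity and continuity, $\Psi$ is convex on $\R^d\times\C$. So is $\mathrm F_\nu$, by \eqref{eq:assoc}. Furthermore, if $\Psi$ is affine between $(y_0,N_0)$ and $(y_1,N_1)$ with $N_0\ne0$, then either $y_0=y_1=0$ or $(y_1,N_1)$ is a multiple of $(y_0,N_0)$.

Suppose now that $\mathrm F_\nu$ is affine between two distinct points $(m_0,N_0)$ and $(m_1,N_1)$. If $N_0\ne0$, the above alternative holds with $y_i=m_i-y$ for $\nu$-a.e.\ $y$. At most one $y$ satisfies it, so $\nu$ is a Dirac measure. The case $N_1\neq0$ is symmetric. If $N_0=N_1=0$, then $|m-y|$ is affine between $m_0$ and $m_1$ for $\nu$-a.e.\ $y$, so $\nu$ is concentrated on a line. This proves strict convexity. A minimizer exists because the sublevel sets are compact. \qed
\end{proof}

\begin{remark}
For every target, each local minimizer of $\F_\nu$ on $\{\mu_{m,\Sigma}:\Sigma\in\C\}$ is therefore a global minimizer on this set. If $(m_*,N_*)$ is a minimizer, the Euclidean subgradient flow of $\mathrm F_\nu$ on $\R^d\times\C$ obeys the standard estimate for convex functions
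\[
\mathrm F_\nu(m(t),N(t))-\mathrm F_\nu(m_*,N_*)\le\frac{|m(0)-m_*|^2+\|N(0)-N_*\|_F^2}{2t}.
\]
Since $\|N\|_F^2\le(\tr N)^2\le\tr\Sigma$, this bound is free of the dimension. The theorem also covers $\nu=\delta_y$. Hence energy score regression is a convex problem whenever the predicted pair $(m,N)\in\R^d\times\C$ depends affinely on the parameters.
\end{remark}

\section{MMD Flows on Gaussians}\label{sec:flow}

In this section $Z$ is Gaussian, $c=1/\sqrt2$, and $\Sigma\succeq0$ is unconstrained. We assume that $\nu\in\P_2(\R^d)$ and its covariance matrix $\Sigma_\nu$ satisfy, for some $r>0$,
\begin{equation}\label{eq:H}
\nu(\{y:|y-x|<r\})\le\tfrac12\quad\text{for all }x\in\R^d,\qquad\|\Sigma_\nu\|\le10^{-6}r^2 .
\end{equation}
We evaluate $q$ and $u$ at the random point $y=Y-m$, where $Y\sim\nu$, and set
\[
\alpha(s)\coloneqq c-\E\,e^{-q/2},\qquad\text{so that}\quad\alpha'=\tfrac12\E\big[e^{-q/2}|u|^2\big]\ge0 .
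\]
Let $\rank\Sigma\ge2$. Differentiation of \eqref{eq:F} and \eqref{eq:gauss} gives
\begin{equation}\label{eq:grad}
\sqrt{2\pi}\,\nabla_mF=-\int\E[e^{-q/2}u]\,\d\kappa,\qquad
\sqrt{2\pi}\,G=-\int\big(\alpha B+s\,\E[e^{-q/2}uu^{\mathrm T}]\big)\,\d\kappa .
\end{equation}
The second integrand is bounded, because $s|u|^2\le q$. Thus $G$ is continuous on $\{\rank\Sigma\ge2\}$, and the chain rule holds along $C^1$ curves in this set. By \eqref{eq:stein},
\begin{equation}\label{eq:trace}
\sqrt{2\pi}\,\tr G=-\int\big((d-n)\alpha+2s\alpha'\big)\,\d\kappa=-(d-1)\int\alpha\,\d\kappa .
\end{equation}

The function $\tilde F$ is $C^1$ on $\{A\ne0\}$, since $AZ$ then has no atoms. We call $(m,AA^{\mathrm T})$ \emph{critical} if $A\neq0$ and $\nabla\tilde F(m,A)=0$. We call it \emph{stationary} if, in addition, $\rank A\ge2$ and $G=0$. The first lemma deals with degenerate covariances.

\begin{lemma}\label{lem:deg}
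Assume \eqref{eq:H}.

{\rm i)} There is $t_0>0$ such that $\frac{\d}{\d a}F(m,a^2\Sigma)|_{a=1}<0$ for all $m$ and all $\Sigma$ with $0<\tr\Sigma\le t_0$.

{\rm ii)} If $(m,\Sigma)$ tends to a point of rank one through points of rank at least two, then $\tr G\to-\infty$.

{\rm iii)} A critical point of rank at least two is stationary or satisfies $\tr G<0$.
\end{lemma}

\begin{proof}
i) With $X=\Sigma^{1/2}Z$, the derivative equals $\E\big[X\cdot\frac{X-y}{|X-y|}\big]-c\,g(\Sigma)$. Condition on $y$. If $|y|<r$, the expectation is at most $g(\Sigma)$. If $|y|\ge r$, it is at most $2\tr\Sigma/r$, because $\E X=0$ and $\big|\frac{X-y}{|X-y|}+\frac y{|y|}\big|\le2|X|/|y|$. So the derivative is at most $(\frac12-c)g(\Sigma)+2\tr\Sigma/r$. Jensen's inequality gives $g(\Sigma)\ge\sqrt{2\tr\Sigma/\pi}$, and the claim follows.

ii) By \eqref{eq:H} and Markov's inequality in the direction of a given line, that line has $\nu$-mass at most $\frac12+10^{-6}<c$. At a point of rank one, $q\to\infty$ as $s\to\infty$ unless $Y$ lies on the line $m+\operatorname{ran}\Sigma$. Hence there are $s_1,\eta>0$ with $\alpha(s_1)\ge\eta$ in a neighborhood of this point. In this neighborhood,
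\[
\int\alpha\,\d\kappa\ge-2\sqrt{s_1}+\eta\int_{s_1}^\infty Ds^{-1/2}\,\d s .
\]
The last integral diverges at rank one. Fatou's lemma and \eqref{eq:trace} give the claim.

iii) Let $\Pi$ be the orthogonal projection onto $\ker\Sigma$. Criticality implies $G\Sigma=0$, so $G=\Pi G\Pi$. We have $B\Pi=\Pi$ and $\Pi u=\Pi y$. Computing $\tr\Pi G\Pi$ from \eqref{eq:grad} and comparing with \eqref{eq:trace}, we obtain
\begin{equation}\label{eq:ker}
(\rank\Sigma-1)\int\alpha\,\d\kappa=\int s\,\E\big[e^{-q/2}|\Pi y|^2\big]\,\d\kappa\ge0 .
\end{equation}
Thus $\tr G\le0$. In the case of equality, $\int\alpha\,\d\kappa=0$ and $\Pi y=0$ almost surely. Then $G=\Pi G\Pi=0$ by \eqref{eq:grad}. \qed
\end{proof}

The second lemma shows that stationary points inherit a high effective rank from the target.

\begin{lemma}\label{lem:rank}
Under \eqref{eq:H}, every stationary point satisfies $\Sigma\in\C$.
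\end{lemma}

\begin{proof}
Condition \eqref{eq:H} is invariant under rotations and dilations. So we may assume that $\Sigma$ is diagonal with $\tr\Sigma=1$. Write $v=v_1$ and $p=p_1$, so that $u_1=(1-p)y_1$. From $G=0$, \eqref{eq:trace} and \eqref{eq:grad}, we get
\begin{equation}\label{eq:stat}
\av\alpha=0,\qquad\int\alpha p\,\d\kappa=\int s(1-p)^2\,\E\big[e^{-q/2}y_1^2\big]\,\d\kappa .
\end{equation}
We estimate both sides of the second identity.

\emph{Upper bound.}
The weight $w(y)\coloneqq\int e^{-q/2}(1-p)\,\d\kappa$ takes values in $[0,w(0)]$. By \eqref{eq:stat}, we have $\E w=c\,w(0)+\int\alpha p\,\d\kappa\ge c\,w(0)$. The equation $\nabla_mF=0$ gives $\E[wy_1]=0$. Therefore
\[
(\E w)^2(\E y_1)^2\le\E(w-\E w)^2\;\|\Sigma_\nu\|\le\E w\,(w(0)-\E w)\,\|\Sigma_\nu\| ,
\]
and hence $\E y_1^2\le\|\Sigma_\nu\|/c$. By \eqref{eq:basic} and Bernoulli's inequality,
\[
(1-p)^2D\le(1+vs)^{-2-1/(2v)}\le(1+s/5)^{-5/2}.
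\]
Since $\int_0^\infty s^{1/2}(1+s/5)^{-5/2}\,\d s=\frac23\,5^{3/2}<7.5$, the right-hand side of \eqref{eq:stat} is at most $11\cdot10^{-6}r^2$.

\emph{Lower bound.}
Since $n\le s$, the function $De^{s/2}$ is nondecreasing. So $\kappa/|\kappa|$ stochastically dominates the law of $\theta_1^2$. With Jensen's inequality for the size-biased law of $\theta_1^2$, which has mean $3$, we get
\[
\av p\ge\E\frac{v\theta_1^2}{1+v\theta_1^2}\ge\frac v{1+3v}\ge\frac v4 .
\]
The function $h(s)\coloneqq\E e^{-q/2}$ is convex and nonincreasing, with $h(0)=1$ and $\av h=c$. Consequently,
\[
c\le\E\,h(\theta_1^2)\le h(\tfrac14)+\big(1-h(\tfrac14)\big)\,\E(1-4\theta_1^2)_+ .
\]
As $\E(1-4\theta_1^2)_+\le2/(3\sqrt{2\pi})<0.266$, this implies $h(\frac14)\ge0.6$. For $s\le\frac14$, we have $|u|\ge\frac45|y|$, and \eqref{eq:H} gives
\[
\alpha'(s)\ge\tfrac12\big(\tfrac45\big)^2r^2\big(h(s)-\tfrac12\big)\ge0.032\,r^2 .
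\]
The function $J(s)\coloneqq\int_0^s(\av p-p)\,\d\kappa$ is nonnegative and vanishes at $0$ and $\infty$. On $[0,\frac14]$, we have $p\le vs\le\av p$ and $D\ge e^{-1/8}$. Thus $J(s)\ge\frac43e^{-1/8}\av p\sqrt s$ there. Integration by parts yields
\[
\int\alpha p\,\d\kappa=\int_0^\infty\alpha'J\,\d s\ge0.032\cdot\tfrac43e^{-1/8}\cdot\tfrac1{12}\,\av p\,r^2\ge0.003\,\av p\,r^2 .
\]

Together, the two bounds give $v/(1+3v)\le\av p\le0.004<1/163$, that is, $v<1/160$. \qed
\end{proof}

\begin{theorem}\label{thm:flow}
Let $\nu\in\P_2(\R^d)$ satisfy \eqref{eq:H}.

{\rm i)} On the set of all Gaussians, including the degenerate ones, $\F_\nu$ has exactly one local minimizer $\mu_*$. It is the global minimizer on this set.

{\rm ii)} For every $m(0)\in\R^d$ and $\Sigma(0)\succ0$, the flow \eqref{eq:flow} exists for all $t\ge0$ and converges to $\mu_*$. If $\nu$ is not concentrated on a hyperplane, the convergence is asymptotically exponential.
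\end{theorem}

\begin{proof}
i) By Lemma~\ref{lem:deg}\,i), a local minimizer has $\Sigma\ne0$. The identity
\[
F(m,\Sigma+tI)-F(m,\Sigma)=\frac12\int_0^t\tr G(m,\Sigma+t'I)\,\d t'
\]
and Lemma~\ref{lem:deg}\,ii) exclude rank one, and show that $\tr G\ge0$. By Lemma~\ref{lem:deg}\,iii), every local minimizer is stationary.

By Lemma~\ref{lem:rank}, a stationary point lies in $\R^d\times\C$. The derivative of $\mathrm F_\nu$ vanishes there along every segment in $\R^d\times\C$. We saw in Lemma~\ref{lem:deg} that $\nu$ is not concentrated on a line. So, by Theorem~\ref{thm:convex}, this point is the unique minimizer of $\mathrm F_\nu$ on $\R^d\times\C$. A global minimizer of $F$ exists. Hence it is the only stationary point and the only local minimizer.

ii) The solution stays bounded because $F$ decreases along it. By Lemma~\ref{lem:deg}\,i), $\tr\Sigma$ increases whenever it is at most $t_0$, so it stays away from zero. Under these two bounds,
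\[
|\kappa|\le\int_0^\infty\frac{\d s}{\sqrt{s(1+v_1s)(1+v_2s)}}\le C(1+|\log v_2|)\le C'(1+|\log\det\Sigma|).
\]
Moreover,
\begin{equation}\label{eq:det}
\frac{\d}{\d t}\log\det\Sigma=-2\tr G .
\end{equation}
By \eqref{eq:trace}, $|\alpha|\le1$ and Gronwall's lemma, $\det\Sigma$ cannot vanish in finite time. Since $F$ is smooth on $\{\Sigma\succ0\}$, the solution is global.

The lifted curve $(m,A)$ stays in a compact subset of $\{A\ne0\}$. Along it, $\nabla\tilde F$ is square integrable and uniformly continuous in time, so it tends to zero. Thus all limit points are critical.

Suppose that no limit point is stationary. Then Lemma~\ref{lem:deg}\,ii), iii) and compactness give $\limsup_{t\to\infty}\tr G<0$. By \eqref{eq:det}, $\det\Sigma\to\infty$, which contradicts boundedness. So $\mu_*$ is a limit point, and $F$ decreases to its minimum. Every limit point is then a global minimizer and equals $\mu_*$.

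If $\nu$ is not concentrated on a hyperplane, then $\mu_*$ is nondegenerate by \eqref{eq:ker}. Repeat the proof of Theorem~\ref{thm:convex} with \eqref{eq:gauss} and $\psi(q)=1-e^{-q/2}$. For a fixed nonzero direction in $(m,N)$, it shows that $\E|m-y+\Sigma(N)^{1/2}Z|$ has a positive second derivative at $\mu_*$ for all but at most one $y$. Hence the Hessian of $F$ at $\mu_*$ is positive definite. Linearization of \eqref{eq:flow} gives exponential convergence. \qed
\end{proof}

\section{Examples and Limitations}\label{sec:ex}

\subsection{Admissible Targets}

Condition \eqref{eq:H} requires neither a density nor unimodality. Its first part holds as soon as two independent samples of $\nu$ are at distance less than $2r$ with probability at most $\frac14$. For example, the uniform measure on $l$ orthonormal vectors satisfies \eqref{eq:H} with $r=1/\sqrt2$ if $l\ge2\cdot10^6$, since $\|\Sigma_\nu\|\le1/l$. The standard Gaussian satisfies it in all sufficiently high dimensions.

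\subsection{The Usual Coordinates}

Theorem~\ref{thm:convex} fails in both of the usual geometries. For $\nu=\delta_m$, the function $F(m,\cdot)$ is a positive multiple of $g$. It is strictly concave along rays, so it is not convex in $\Sigma$.

For $\nu=\delta_y$ with $|y|\to\infty$, we have $F(m,\Sigma)-|m-y|\to-c\,g(\Sigma)$. Take the Wasserstein geodesic between two nearby, non-proportional diagonal matrices in the interior of $\C$, with $m$ fixed. Along it, $\Sigma^{1/2}$ is affine and $g$ is strictly convex. So $F$ is not convex along this geodesic if $|y|$ is large.

\subsection{An Obstruction in the Plane}

Convexity holds on the line and for high effective rank. In the plane, it cannot be achieved even locally.

\begin{theorem}\label{thm:plane}
Let $d=2$ and let $Z$ be Gaussian. On no nonempty open subset of $\{(m,\Sigma):\Sigma\succ0\}$ is there a $C^2$ chart in which all functions $\F_{\delta_y}(\mu_{m,\Sigma})$, $y\in\R^2$, are convex.
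\end{theorem}

\begin{proof}
Assume that such a chart exists, and fix a point $(m,\Sigma)$ in it. The straight line of the chart with velocity $(\dot m,\dot\Sigma)=(b,S)$ has an acceleration $(\ddot m,\ddot\Sigma)$ that is quadratic in $(b,S)$.

In this proof, $\theta$ runs over the unit circle. Let $\sigma=|\Sigma^{1/2}\theta|$, $\eta=m-y$ and $\xi=\theta\cdot\eta/\sigma$, and let $\varphi$ be the standard normal density. From $|x|=\frac14\int|\theta\cdot x|\,\d\theta$, we get $g=\frac12\varphi(0)\int\sigma\,\d\theta$ and
\begin{equation}\label{eq:plane}
0\le\ddot F=\frac12\int\varphi(\xi)\Big(\frac{(\theta\cdot b-\xi\dot\sigma)^2}\sigma+\ddot\sigma\Big)\d\theta
+\ddot m\cdot\nabla_\eta\E|\eta+\Sigma^{1/2}Z|-c\,\ddot g .
\end{equation}
Letting $\eta\to\infty$ in all directions gives $|\ddot m|\le-c\,\ddot g$. Taking $\eta=0$ gives $-(1-c)\ddot g\le C|b|^2$. Hence $\ddot g\le0$, and both $\ddot m$ and $\ddot g$ are $O(|b|^2)$.

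For $b=0$, denote $\ddot\Sigma$ by $Q(S)$ and $\ddot\sigma$ by
\[
\chi(S)=\frac1{2\sigma}\Big(\theta\cdot Q(S)\theta-\frac{(\theta\cdot S\theta)^2}{2\sigma^2}\Big).
\]
Then $\int\chi(S)\,\d\theta=0$. Multiply \eqref{eq:plane} by $|\eta|$ and let $\eta\to\infty$ orthogonally to a given $\theta$. The limit is $\dot\sigma^2+\sigma\ddot\sigma=\frac12\theta\cdot Q(S)\theta$. Thus $Q(S)\succeq0$ for all $S$.

Next replace $(\eta,b)$ by $(\varepsilon\eta,\varepsilon b)$ in \eqref{eq:plane} and drop the term $(1-c)\ddot g\le0$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:near}
\int\Big(\frac{2(\theta\cdot b-\xi\dot\sigma)^2}\sigma-\xi^2\chi(S)\Big)\d\theta\ge0\qquad\text{for all }\eta,b,S .
\end{equation}
For $(b,S)=(\eta/2,\Sigma)$, the square vanishes. So the matrix $\int\theta\theta^{\mathrm T}\chi(\Sigma)\sigma^{-2}\,\d\theta$ is negative semidefinite. Its trace against $\Sigma$ is $\int\chi(\Sigma)\,\d\theta=0$, so it is zero. Hence $(\eta/2,\Sigma)$ is a null vector of the nonnegative quadratic form \eqref{eq:near}. For the polarization $\chi(S,\Sigma)$ of $\chi$, this gives
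\[
\int\theta\theta^{\mathrm T}\chi(S,\Sigma)\,\sigma^{-2}\,\d\theta=0\qquad\text{for all }S .
\]
But $\sigma\chi(S,\Sigma)$ is itself a quadratic form in $\theta$. Testing with it shows that $\chi(S,\Sigma)=0$. Therefore $\chi(S+a\Sigma)=\chi(S)$ for all $a\in\R$.

Given $\theta$, choose $a$ with $\theta\cdot(S+a\Sigma)\theta=0$. Then $Q(S+a\Sigma)\succeq0$ shows that $\chi(S)\ge0$ at $\theta$. Since $\chi(S)$ has integral zero, it vanishes identically. So the polynomial $\theta\cdot\Sigma\theta$ divides $(\theta\cdot S\theta)^2$ for every $S$. This is false for $S=e_1e_1^{\mathrm T}$. \qed
\end{proof}

\section{Conclusions}\label{sec:conc}

On the line, the discrepancy with distance kernel has a linear interaction energy and a convex potential energy. We found the same structure on elliptical families of effective rank at least $160$, for every target in $\P_2(\R^d)$, and showed that no such convexity is possible for planar Gaussians. For targets satisfying \eqref{eq:H}, it yields global convergence of the Wasserstein gradient flow on Gaussians.

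The constants $160$ and $10^{-6}$ come from crude moment bounds. The second one confines Theorem~\ref{thm:flow} to very high dimensions, and the optimal values are unknown. Theorem~\ref{thm:plane} excludes convexity but does not produce spurious local minimizers. Whether the Gaussian family is free of them for all targets and all dimensions remains open.

\begin{thebibliography}{99}
\bibitem{BV23} Boufad\`ene, S., Vialard, F.-X.: On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800 (2023)
\bibitem{BBDG19} Briol, F.-X., Barp, A., Duncan, A.B., Girolami, M.: Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944 (2019)
\bibitem{CA22} Ch\'erief-Abdellatif, B.-E., Alquier, P.: Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. Bernoulli 28, 181--213 (2022)
\bibitem{CCCF26} Chizat, L., Colombo, M., Colombo, R., Fern\'andez-Real, X.: Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977 (2026)
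\bibitem{DSBHS24} Duong, R., Stein, V., Beinert, R., Hertrich, J., Steidl, G.: Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498 (2024)
\bibitem{GR07} Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. J. Amer. Statist. Assoc. 102, 359--378 (2007)
\bibitem{HL26} Hardion, M., Lacombe, T.: The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726 (2026)
\bibitem{HBGS23} Hertrich, J., Beinert, R., Gr\"af, M., Steidl, G.: Wasserstein gradient flows of the discrepancy with distance kernel on the line. arXiv:2301.04441 (2023)
\bibitem{HGBS24} Hertrich, J., Gr\"af, M., Beinert, R., Steidl, G.: Wasserstein steepest descent flows of discrepancies with Riesz kernels. J. Math. Anal. Appl. 531, 127829 (2024)
\bibitem{KSCBC26} Kang, S.S., Sharrock, L., Cheng, X., Briol, F.-X., Chen, Z.: A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871 (2026)
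\bibitem{KT91} Kent, J.T., Tyler, D.E.: Redescending M-estimates of multivariate location and scatter. Ann. Statist. 19, 2102--2119 (1991)
\bibitem{LCBBR22} Lambert, M., Chewi, S., Bach, F., Bonnabel, S., Rigollet, P.: Variational inference via Wasserstein gradient flows. Adv. Neural Inf. Process. Syst. 35 (2022)
\bibitem{RSW26} Rosenzweig, M., Slep\v{c}ev, D., Wang, L.: Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182 (2026)
\bibitem{SR13} Sz\'ekely, G.J., Rizzo, M.L.: Energy statistics: a class of statistics based on distances. J. Statist. Plann. Inference 143, 1249--1272 (2013)
\end{thebibliography}

\end{document}
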